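# Obviously Strategyproof Implementation: The Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong (2024) shows that a social choice function is obviously strategyproof (OSP) if and only if some finite number of iterations of a canonical operator reveals the state. We determine how large this number can be when each of $n$ agents cares only about which of $m$ allotments she receives. First, if preferences over allotments are strict, then $nm$ rounds of simultaneous moves suffice on every domain, and this is exact for $n\ge2$ and $m\ge3$. Every failure of OSP is then witnessed by at most $2nm$ states. Second, with ties there is a Pareto efficient OSP rule for allocating $m\ge10$ houses to three agents that needs at least $(m-7)!$ rounds. Finally, for house allocation rules given by circuits on rankings, deciding OSP is coNP-complete with strict rankings. With weak rankings it is PSPACE-complete for two agents and EXP-complete for three or more.

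## 1 Introduction

A strategyproof rule can be run in one round of simultaneous reports. An obviously strategyproof rule (Li, 2017) may need several, because an agent may be unable to answer safely until she has heard from the others.

Xiong (2024) turns this observation into a revelation principle. His canonical operator asks all agents, at once, everything they can safely disclose. A social choice function is OSP if and only if the operator is *achievable*, meaning that for some $N$, $N$ iterations reveal every state. The definition places no restriction on $N$. This leaves a question:

$$\text{how large must } N \text{ be, given the numbers of agents and allotments?}$$

The answer matters beyond this one test, since no OSP mechanism finishes in fewer rounds than the operator does.

The general bound available is the total number of types. It follows from the gradual revelation principle of Bade and Gonczarowski (2017), as Golowich and Li (2022) note. When types are rankings of $m$ allotments, this bound is at least $m!$. More is known in special cases. Pycia and Troyan (2023) reduce OSP mechanisms on *rich* domains to millipede games, and Thomas (2021) shows that two moves per agent suffice whenever deferred acceptance is OSP.

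We obtain three results.

First, suppose each agent ranks her own $m$ allotments strictly. Then $N=nm$ suffices, with no richness or finiteness assumption on types, and the bound is attained for all $n\ge2$ and $m\ge3$ (Theorem 1). Moreover, OSP is equivalent to a condition on at most $2nm$ states at a time (Theorem 2). Impossibility proofs for particular rules, such as those of Ashlagi and Gonczarowski (2018), work by finding a small subdomain on which the rule fails. Under strict preferences such a subdomain always exists.

Second, both conclusions fail when ties are allowed, even for Pareto efficient, strategyproof house allocation with three agents on the domain of all weak rankings. The worst-case number of rounds is $2^{\Theta(m\log m)}$, and the smallest failing subdomain can need $(m-7)!$ types per agent (Theorem 3).

Third, no other test avoids the difficulty. Golowich and Li (2022) find that checking OSP and checking strategyproofness have similar complexity: both are polynomial for tables and coNP-complete in their circuit model. Their certificate lists a product set of types, which is short when the number of types is polynomial in the input. We let the circuit read rankings, so that there are exponentially many types. Strategyproofness stays in coNP, and so does OSP with strict rankings. With ties and three agents, OSP becomes EXP-complete, even among efficient strategyproof rules (Theorem 4).

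Section 2 explains the idea, and Section 3 sets up the model. Section 4 develops the tools. Sections 5 and 6 treat strict preferences and ties, Section 7 treats computation, and Section 8 concludes.

## 2 Rounds: a conceptual summary

Call an allotment *contested* for an agent if she may still receive it, but may also end up with something she likes less. Her types resist separation only through contested allotments.

With strict preferences, a type that may receive two different allotments prefers one of them, and that one is contested. This implies that an agent who has just spoken cannot speak again until her set of contested allotments loses an element or splits. That happens at most $m$ times.

Now take a type that is indifferent between a contested house $y$ and a safe house. She cannot identify herself while tie-breaking might still give her $y$, since a type who wants only $y$ could be tempted to imitate her. Whether she might receive $y$ depends on which indifferent types of the other agents remain. Releasing one type can therefore release the next, while $y$ stays contested throughout. Such a chain can run through most of the relevant rankings, and with three agents it can carry out an arbitrary exponential-time computation.

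## 3 Model

The agents are $1,\dots,n$. Agent $i$ has a finite set $X_i$ of allotments and a nonempty set $\Theta_i$ of types, possibly infinite. Each type $\theta_i$ has a weak order $\succsim_{\theta_i}$ on $X_i$. Preferences are *strict* if all these orders are linear. Put
$$\Theta=\prod_i\Theta_i,\qquad M=\sum_i|X_i|.$$

A social choice function (SCF, or rule) is a map $f=(f_i)_i:\Theta\to\prod_iX_i$. Feasibility constraints simply restrict its range. In voting all the $f_i$ coincide. In *house allocation* every $X_i$ is the same set $X$ of $m$ houses, and the agents receive distinct houses.

A rule is strategyproof if and only if it has *menus*: sets $D_i(\theta_{-i})\subset X_i$ such that $f_i(\theta)$ is always a best element of $D_i(\theta_{-i})$ for $\theta_i$.

### 3.1 Mechanisms

In an *$r$-round mechanism*, all agents move simultaneously in each of $r$ rounds. An agent may have only one available action. She knows the round, remembers her own past, and observes whatever the designer discloses about earlier rounds. The completed play determines the allotments.

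A strategy is *obviously dominant* if, at each information set it can reach, every allotment possible from following it is weakly better than every allotment possible from departing from it there.

We say $f$ is *OSP in $r$ rounds* if obviously dominant strategies in some $r$-round mechanism produce $f$. It is *OSP* if this holds for some $r$, and $N(f)$ is the least such $r$. This agrees with Xiong's definition by games of bounded length, because perfect information is without loss for OSP (Xiong, 2024, Lemma 1).

### 3.2 The canonical operator

At a state $\sigma$, agent $i$ *receives* $f_i(\sigma)$ and *wants* every $x$ with $x\succ_{\sigma_i}f_i(\sigma)$.

For $\Sigma\subset\Theta$, let $G_i(\Sigma)$ be the graph on $\Sigma$ in which two states are adjacent if

- $i$ has the same type at both, or
- $i$ wants at one of them what she receives at the other.

A *rectangle* is a nonempty product set $E=\prod_iE_i\subset\Theta$. Each component of $G_i(E)$ has the form $C\times E_{-i}$.

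**Definition 1.** For $\theta\in E$, let $\gamma[E,\theta]$ be the intersection over $i$ of the components of $\theta$ in $G_i(E)$. Put $E^0(\theta)=\Theta$ and $E^{t+1}(\theta)=\gamma[E^t(\theta),\theta]$.

This is Xiong's operator $\gamma^{\text{OD-}f}$ in graph language. Its values are rectangles, and it is increasing in $E$. The next lemma is his Theorem 4 with the rounds counted. Appendix A.1 gives the proof.

**Lemma 1.** *An SCF $f$ is OSP in $r$ rounds if and only if it is constant on $E^r(\theta)$ for every $\theta$.*

## 4 New tools

### 4.1 Deadlocks

**Definition 2.** A *deadlock* is a set $\Sigma$ of at least two states such that $G_i(\Sigma)$ is connected for every $i$.

Rectangular deadlocks are the obstructions of Golowich and Li (2022, Corollary 2). We allow other sets in order to count states.

**Lemma 2.** *If $f$ has a deadlock, it is not OSP. Conversely, suppose $E^{r+1}(\theta)=E^r(\theta)$ for all $\theta$, as happens for some $r$ when $\Theta$ is finite. Then either some rectangle is a deadlock, or $E^r(\theta)=\{\theta\}$ for all $\theta$ and $f$ is OSP in $r$ rounds.*

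**Proof.** If $\Sigma$ is a deadlock and $\sigma\in\Sigma$, induction gives $\Sigma\subset E^t(\sigma)$ for all $t$. The rule is not constant on $\Sigma$, since otherwise edges would join only equal types and $\Sigma$ would be a single state. By Lemma 1, $f$ is not OSP.

For the converse, $\gamma[E,\theta]=E$ means that every $G_i(E)$ is connected. So $E$ is a deadlock or a single state, and Lemma 1 applies. ∎

### 4.2 Contested allotments

Fix an agent $i$. A state *claims* $x$ if $i$ receives or wants $x$ there.

**Definition 3.** An allotment is *contested* for $i$ on $\Sigma$ if she receives it at some state of $\Sigma$ and wants it at another. Let $W_i(\Sigma)$ be the set of these allotments.

This adapts the distinction between possible and guaranteeable payoffs in Pycia and Troyan (2023) to arbitrary sets of states.

**Lemma 3.** *Fix $i$ and $\Sigma$.*

*(a) All states of $\Sigma$ that claim a given contested allotment lie in one component of $G_i(\Sigma)$.*

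*(b) Adjacent states at which $i$ has different types claim a common contested allotment.*

*(c) Suppose preferences are strict and a component contains two types of $i$. Then each of its states claims a contested allotment, and any two adjacent states in it claim a common one.*

**Proof.** (a) Every state that receives $x$ is adjacent to every state that wants $x$, and both kinds exist.

(b) One of the states wants what the other receives.

(c) By (b), some state in the component claims a contested allotment. Let $\sigma$ be any such state and $\sigma'$ a neighbor. It suffices to show that they claim a common contested allotment, since the property then spreads through the component.

If the types differ, use (b). If the types and the allotments agree, the two states have the same claims. If the types agree and the allotments differ, strictness makes one allotment better. It is received at one state and wanted at the other. ∎

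**Lemma 4.** *Let $f$ have menus, and let the rectangle $E$ be a deadlock with $|E_i|\ge2$. Then every type in $E_i$ claims a contested allotment at some state of $E$. An allotment that is on $i$'s menu throughout $E$ is not contested. In particular, her menu is not constant on $E$.*

**Proof.** The first assertion follows from connectedness and Lemma 3(b). The second holds because an agent never wants an allotment on her menu. A constant menu would therefore leave nothing contested. ∎

## 5 Strict preferences

### 5.1 The number of rounds

**Proposition 1.** *Suppose preferences are strict. For every $f$, $\theta$ and $i$, the sequence $E_i^0(\theta)\supset E_i^1(\theta)\supset\cdots$ has at most $|X_i|$ strict decreases.*

**Proof.** Write $E^t=E^t(\theta)$. Let $K^t=E_i^{t+1}\times E_{-i}^t$ be the component of $\theta$ in $G_i(E^t)$. Let $C^t$ consist of the elements of $W_i(E^t)$ claimed by states of $K^t$, and put $C^{-1}=X_i$. It suffices to prove
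$$C^t\subset C^{t-1},\quad\text{with strict inclusion whenever }E_i^{t+1}\ne E_i^t.$$

For $t=0$, the inclusion is trivial. If some state lies outside $K^0$, the allotment it receives is outside $C^0$ by Lemma 3(a).

For $t\ge1$, we have $K^t\subset E^t\subset K^{t-1}$ and $W_i(E^t)\subset W_i(E^{t-1})$. This gives the inclusion. Suppose now that $C^t=C^{t-1}$. If $E_i^t$ is a singleton, it cannot decrease. Otherwise Lemma 3(c) applies to $K^{t-1}$, so every state of $E^t$ claims an element of $C^{t-1}=C^t$. By Lemma 3(a), every such state lies in $K^t$. Hence $E_i^{t+1}=E_i^t$. ∎

**Theorem 1.** *Suppose preferences are strict. Then $f$ is OSP if and only if $E^M(\theta)=\{\theta\}$ for all $\theta$, and in that case $N(f)\le M$. For all $n\ge2$ and $m\ge3$, there is an OSP rule with strict preferences, $|X_i|=m$ for all $i$, and $N(f)=nm$.*

**Proof.** By Proposition 1, the sequence $E^t(\theta)$ decreases at most $M$ times. Once it repeats, it is constant. Hence $E^{M+1}(\theta)=E^M(\theta)$, and Lemma 2 gives the first assertion. Appendix A.2 constructs a rule attaining the bound. ∎

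### 5.2 A revelation principle without iteration

**Theorem 2.** *Suppose preferences are strict. The following are equivalent:*

1. *$f$ is OSP;*
2. *the restriction of $f$ to each rectangle with at most $2M$ types per agent is OSP;*
3. *$f$ has no deadlock with at most $2M$ states.*

**Proof.** A mechanism for $f$ also implements its restrictions, so (1) implies (2). A deadlock remains a deadlock in the rectangle it spans, so (2) implies (3) by Lemma 2.

Suppose $f$ is not OSP. By Proposition 1 and Lemma 2, some rectangle $E$ is a deadlock. Fix $i$ with $|E_i|\ge2$ and put $W=W_i(E)$. For $\sigma\in E$, let $c(\sigma)$ be the set of elements of $W$ that $\sigma$ claims. These sets cover $W$. By Lemma 3(c), they are nonempty, and the sets of adjacent states intersect.

Since $G_i(E)$ is connected, we can choose states one at a time so that each new set meets and enlarges the union of the earlier ones. After at most $|W|$ choices the union is $W$. Each $x\in W$ is now received or wanted at a chosen state. Add at most one state for each $x$ so that it is both. This gives a set $\Sigma_i\subset E$ with $2\le|\Sigma_i|\le2|X_i|$.

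Let $\Sigma$ be the union of these sets, so that $2\le|\Sigma|\le2M$. If $|E_i|=1$, then $G_i(\Sigma)$ is complete. If $|E_i|\ge2$, every element of $W_i(E)$ is contested on $\Sigma$. By the choice of $\Sigma_i$ and Lemma 3(a), all states of $\Sigma$ that claim such an element lie in one component. Every state of $\Sigma$ claims one, including the states chosen for other agents. Hence $\Sigma$ is a deadlock. ∎

## 6 Preferences with ties

Throughout this section three agents share a set $X$ of $m\ge10$ houses, and each $\Theta_i$ is the set of all weak orders on $X$.

### 6.1 A family of efficient rules

Partition the houses as
$$X=\{y\}\cup A\cup B\cup L,\qquad |A|=|B|=3,\quad |L|=m-7.$$
Let $T_i$ be agent $i$'s top indifference class. Fix a nonempty set $\Lambda$ of orders with top class $\{y\}\cup A\cup B$, and call its elements *labels*. Fix any function $\tau:\Lambda^3\to\{0,1,2,3\}$.

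The rule $f^\tau$ is a dictatorship of agent 1 followed by trade between two owners, with one exception. The two-owner step is familiar from Bogomolnaia, Deb and Ehlers (2005). The exception makes agent 1 a lurker for $y$, in the language of Bade and Gonczarowski (2017).

Given $\theta_1$, call a house $x$ *usable* unless $T_1=\{x\}$. Partition the usable houses into *lots*. If $|T_1|=2$, then $T_1$ is a lot, and all other lots are singletons. Two houses can go to agents 2 and 3, leaving a top house for agent 1, exactly when they are usable and lie in different lots.

Agent 2 *owns* the lots that meet $A$, and agent 3 owns the rest. For $i=2,3$, let $S_i$ be the set of $i$'s best usable houses. The allocation must satisfy:

**(R1)** If $T_1=T_3=\{y\}$ and $\theta_2\in\Lambda$, then agent 3 gets $y$, agent 1 gets a best house of $X\setminus\{y\}$, and agent 2 gets a house in $A$.

**(R2)** Otherwise agent 1 gets a top house. If $S_2\cup S_3$ does not lie in one lot, agents 2 and 3 get houses in $S_2$ and $S_3$. If it does, the lot's owner $j$ gets a house in $S_j$, and the other agent gets a best usable house outside that lot.

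These conditions are feasible, and they give a top house to every agent whose type is a label. Define the *home set* to be $A$ for agent 2 and $B$ for agents 1 and 3. A home set has three houses, so an agent with a label can always be moved into hers without disturbing the others.

Let $f^\tau(\theta)$ be the lexicographically first allocation that satisfies (R1)–(R2) and gives every agent with a label a home house, subject to one final change:

**(R3)** If $\theta\in\Lambda^3$ and $\tau(\theta)=i\ne0$, agent $i$ receives $y$ instead.

**Definition 4.** A triple of nonempty sets $V_1,V_2,V_3\subset\Lambda$ is *closed* if for every $i$ and $\ell_i\in V_i$ there is $\ell_{-i}\in V_{-i}$ with $\tau(\ell)=i$.

Fix a type $s$ with top class $\{y\}$. The following result is proved in Appendix A.3.

**Proposition 2.** *The rule $f^\tau$ is Pareto efficient and strategyproof. Moreover:*

*(a) If $(V_i)_i$ is closed, then $\prod_i(V_i\cup\{s\})$ is a deadlock.*

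*(b) If a rectangle $E$ is a deadlock, then $(E_i\cap\Lambda)_i$ is closed.*

*Hence $f^\tau$ is OSP if and only if $\tau$ has no closed triple.*

### 6.2 Long mechanisms and large obstructions

**Theorem 3.** *Consider three agents with arbitrary weak orders over $m\ge10$ houses, and put $q=(m-7)!$.*

*(a) Some Pareto efficient OSP rule has $N(f)\ge q$. The largest value of $N(f)$ over such rules is $2^{\Theta(m\log m)}$.*

*(b) Some Pareto efficient strategyproof rule is not OSP, although it is OSP on every rectangle in which some agent has fewer than $q$ types.*

**Proof.** Let $\Lambda$ consist of the $q$ orders with top class $\{y\}\cup A\cup B$ that rank $L$ strictly. Number them $1,\dots,q$.

(a) Put $\tau(\ell)=i$ if both other labels equal $\ell_i+1$, and $\tau(\ell)=0$ if there is no such $i$. No triple is closed, because its largest label would violate Definition 4. So $f^\tau$ is OSP.

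Let $F^k=\{s,1,\dots,k\}^3$ and $\mathbf s=(s,s,s)$. Type $s$ of agent 1 wants $y$ at $(s,1,s)$. Type $s$ of agents 2 and 3 wants $y$ at $\mathbf s$. For each agent, every label below $k$ receives $y$ somewhere in $F^k$. By Lemma 3(a),
$$F^{k-1}\subset\gamma[F^k,\mathbf s]\qquad(2\le k\le q).$$
Since $\gamma$ is increasing, $F^1\subset E^{q-1}(\mathbf s)$. The rule is not constant on $F^1$, so $N(f^\tau)\ge q$ by Lemma 1.

For the upper bound, the iteration can decrease at most $\sum_i|\Theta_i|\le3m^m$ times.

(b) Use the same definition with addition modulo $q$. At most one $i$ qualifies, because $q\ge3$. The triple $(\Lambda,\Lambda,\Lambda)$ is closed.

It is the only closed triple. If $\ell\in V_i$, then $\ell+1$ lies in the other two sets. Then $\ell+2$, and every later label, lies in all three. By Proposition 2, every rectangular deadlock contains $\Lambda^3$. Now apply Lemma 2 to the restrictions of $f^\tau$. ∎

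These bounds concern the implementation of a given SCF, as in Xiong (2024). For fixed $\Lambda$, all the rules $f^\tau$ give the three agents the same welfare. The theorem does not say that a designer who may rewrite the tie-breaking needs many rounds.

## 7 Checking achievability

Fix $n$. An instance consists of $m$ and a Boolean circuit that maps each profile of rankings, written as comparison matrices, to an allocation of houses. Invalid outputs are replaced by a fixed allocation. The domain is either all strict rankings or all weak rankings.

**Theorem 4.** *Deciding whether the rule is OSP is*

*(a) coNP-complete for strict rankings and every fixed $n\ge2$;*

*(b) PSPACE-complete for weak rankings and $n=2$;*

*(c) EXP-complete for weak rankings and every fixed $n\ge3$.*

*In each case hardness holds among strategyproof rules. For weak rankings and $n=3$, it holds among rules that are also Pareto efficient.*

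The proof is in Appendix A.4. Since $\mathrm P\ne\mathrm{EXP}$, part (c) rules out a polynomial-time test unconditionally. It also rules out certificates checkable in polynomial time, for either answer, unless $\mathrm{NP}=\mathrm{EXP}$.

## 8 Conclusion

With finitely many allotments, the cost of Xiong's revelation principle depends on ties. Without them, the canonical operator stops within $\sum_i|X_i|$ rounds, and achievability reduces to a condition on few states at a time. With them, an efficient rule for three agents can require factorially many rounds, and deciding achievability is complete for exponential time.

## A Proofs

### A.1 Proof of Lemma 1

Suppose an $r$-round mechanism implements $f$ in obviously dominant strategies. We show by induction that all states in $E^t(\theta)$ generate the same play through round $t$.

Assume this for $t$. Then agent $i$ faces the same information set in round $t+1$ at all these states. Take adjacent states of $G_i(E^t(\theta))$. If her type is the same at both, so is her action. Otherwise she wants at one state what she receives at the other, and different actions would contradict obvious dominance. So her action is constant on each component, which proves the claim for $t+1$. Taking $t=r$ shows that $f$ is constant on $E^r(\theta)$.

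Conversely, run $r$ public rounds starting from $E=\Theta$. In each round, every agent $i$ names a set $C_i$ such that $C_i\times E_{-i}$ is a component of $G_i(E)$. Then $E$ is replaced by $\prod_iC_i$. Every final rectangle is $E^r(\theta)$ for some $\theta$, and we assign the constant value of $f$ on it.

Suppose type $\theta_i$ has been truthful up to the rectangle $E$. Continuing gives her $f_i(\sigma)$ for some $\sigma\in E$ with $\sigma_i=\theta_i$. Departing gives her $f_i(\sigma')$ for some $\sigma'$ in another component of $G_i(E)$. These states are not adjacent, so $f_i(\sigma)\succsim_{\theta_i}f_i(\sigma')$. ∎

### A.2 The bound in Theorem 1 is attained

Let $X_i=\{1,\dots,m\}$, and let $\Theta_i$ be all strict rankings. A type of agent $i$ with top choice $k$ has *date* $n(k-1)+i$. A type is *blocking* unless its top choice is $m$ and its second choice is not $1$. The predecessor of agent $i$ is agent $i-1$, and that of agent 1 is agent $n$.

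Remove $k$ from $i$'s menu exactly when her predecessor has a blocking type of date $n(k-1)+i-1$. At most one allotment is removed. Each agent receives the best element of her menu.

*The rule is OSP.* Suppose a rectangle $E$ is a deadlock. By Lemma 4, if one $E_i$ is a singleton, so is the next, and hence all are. So none is a singleton. Take a type of earliest date among all types in $E$. Its top choice is on the menu throughout $E$, so it claims nothing contested. This contradicts Lemma 4. By Lemma 2, the rule is OSP.

*The rule needs $nm$ rounds.* Let $\theta_i^*$ rank $m$ first and $1$ second. Define
$$F^t=\prod_i\bigl(\{\theta_i^*\}\cup\{\text{types of }i\text{ with date}>t\}\bigr).$$
We claim that $F^{t+1}\subset\gamma[F^t,\theta^*]$ for $0\le t\le nm-2$.

Take a type $\theta_i$ with top choice $k$ and date $d\ge t+2$. All the predecessor's types of date at least $d-1$ occur in $F^t$. Among them are one that removes $k$, one that removes $m$, and one that removes nothing. So $k$ and $m$ are both contested for $i$ on $F^t$.

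Type $\theta_i$ claims $k$, and $\theta_i^*$ claims $m$. If $k<m$, a type ranking $m$ first and $k$ second also lies in $F_i^t$, and it claims both when $m$ is removed. By Lemma 3(a), $\theta_i$ and $\theta_i^*$ are in the same component. This proves the claim.

Hence $F^{nm-1}\subset E^{nm-1}(\theta^*)$. On $F^{nm-1}$, agent $n$ may have any type with top choice $m$, and $\theta_{n-1}^*$ removes $m$ from her menu. She receives her second choice, which varies because $m\ge3$. By Lemma 1, $N(f)\ge nm$. ∎

### A.3 Proof of Proposition 2

*Efficiency.* Step (R3) changes nobody's welfare. Under (R1), the allocation is lexicographically optimal for the order of agents $3,1,2$. Under (R2), it is lexicographically optimal for an order with agent 1 first and, if $S_2\cup S_3$ lies in one lot, that lot's owner second. Lexicographic optima are Pareto efficient.

*Strategyproofness.* Define menus as follows.

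- $D_1=X\setminus\{y\}$ if $\theta_2\in\Lambda$ and $T_3=\{y\}$. Otherwise $D_1=X$.
- $D_3=X$ if $T_1=\{y\}$ and $\theta_2\in\Lambda$.
- In all other cases, for $\{i,j\}=\{2,3\}$, the menu $D_i$ consists of the usable houses, except that a lot owned by $j$ is removed if it contains $S_j$.

No agent's menu depends on her own type. We check that each agent receives a best element of hers.

If $\theta_2\in\Lambda$ and $T_3=\{y\}$, agent 3 gets $y$ under either (R1) or (R2), and agent 1 gets a best remaining house. Otherwise agent 1 gets a top house.

If $T_1=\{y\}$ and $\theta_2\in\Lambda$, agent 3 gets $y$ when $T_3=\{y\}$, and a house in $T_3\setminus\{y\}$ otherwise. Under (R1), agent 2 gets a top house in a lot she owns.

The remaining cases fall under (R2). If $S_j$ lies in a lot owned by $j$, then $j$ takes a house from that lot, and $i$ gets a best usable house outside it. Otherwise $i$ gets a house in $S_i$.

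Finally, (R3) applies only when all menus equal $X$, and it assigns a top house.

We record four consequences of the definitions.

- **(F1)** $X\setminus\{y\}\subset D_1$ always.
- **(F2)** If $y\in T_1$, then $A\subset D_2$ and $B\subset D_3$. Indeed, these houses are usable, and no lot meets both $A$ and $B$.
- **(F3)** If $y\in T_1$ and $\theta_2\in\Lambda$, then $D_3=X$.
- **(F4)** An agent $i$ with a label wants nothing. She receives $y$ if $\theta\in\Lambda^3$ and $\tau(\theta)=i$, and a home house otherwise.

*Part (a).* Type $s$ of agent 1 wants $y$ at $(s,\ell_2,s)$ for any $\ell_2\in V_2$. Type $s$ of agents 2 and 3 wants $y$ at $(s,s,s)$. By closedness, every label in $V_i$ receives $y$ somewhere in the rectangle. So for each agent, $y$ is contested and every type claims it. By Lemma 3(a), all three graphs are connected.

*Part (b).* Let the rectangle $E$ be a deadlock, and put $V_i=E_i\cap\Lambda$. Every contradiction below is with Lemma 4.

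We first show that $|E_1|\ge2$. Suppose $E_1=\{\theta_1\}$. If one of $E_2,E_3$ were a singleton, the other agent's menu would be constant, and $E$ would be a single state. So $|E_2|,|E_3|\ge2$.

If $T_1=\{y\}$ and $V_2\ne\varnothing$, a label in $V_2$ claims only houses in $A$, by (F4). These are uncontested by (F2), a contradiction. Hence the third menu formula describes both $D_2$ and $D_3$ throughout $E$.

Since $D_2$ is not constant, some type in $E_3$ has $S_3$ inside a lot owned by agent 3. That lot is always on her menu. This type receives a house in it and wants only unusable houses, which agent 3 never receives on $E$. So it claims nothing contested, a contradiction.

Thus $|E_1|\ge2$. By (F1), only $y$ can be contested for agent 1. A type with $y\notin T_1$ always receives a top house and never claims $y$. Hence $y\in T_1$ throughout $E$, and by (F1) and (F2) no agent's home houses are contested for her.

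Since $D_1$ is not constant, $V_2\ne\varnothing$ and $E_3$ contains a type with top class $\{y\}$. If $E_2$ were a singleton, (F3) would make $D_3$ constant. Then $E_3$ would be a singleton and $D_1$ constant. So $|E_2|\ge2$.

Each label in $V_2$ must therefore claim a contested house. By (F4) this house is $y$, received at a state $\ell\in\prod_iV_i$ with $\tau(\ell)=2$. In particular $V_1$ and $V_3$ are nonempty. Now $E_3$ contains both a label and a type with top class $\{y\}$, so $|E_3|\ge2$. The same argument then applies to the labels of agents 1 and 3, and $(V_i)_i$ is closed.

The last assertion of the proposition follows from Lemma 2. ∎

### A.4 Proof of Theorem 4

We use the NP-completeness of satisfiability and two further facts. Nondeterministic polynomial space equals PSPACE (Savitch, 1970). Alternating polynomial space equals EXP (Chandra, Kozen and Stockmeyer, 1981).

**Upper bounds.** With strict rankings, Theorem 2 gives a certificate of at most $2nm$ states that $f$ is not OSP. It can be checked in polynomial time. With weak rankings, we can tabulate $f$ and iterate $\gamma$ in exponential time.

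Now let $n=2$, with weak rankings. Strategyproofness is necessary for OSP and can be checked in polynomial space, so assume it holds. By Lemma 4, both sides of a rectangular deadlock then have at least two types.

Given nonempty $W_1,W_2\subset X$, form a directed graph on the disjoint union of $\Theta_1$ and $\Theta_2$. For $j\ne i$, draw $\theta_i\to\theta_j$ if agent $i$ claims an element of $W_i$ at the state $(\theta_i,\theta_j)$. We claim that $f$ is not OSP if and only if there are such $W_1,W_2$ and a set $\Sigma$ of at most $8m$ states satisfying:

1. For each $i$, $W_i\subset W_i(\Sigma)$, and the states of $\Sigma$ claiming elements of $W_i$ lie in one component of $G_i(\Sigma)$.
2. Every type occurring in $\Sigma$ starts an infinite walk.

Suppose these conditions hold. Let $E_i$ be the set of $i$'s types that start an infinite walk, so that $\Sigma\subset E$. By condition 1 and Lemma 3(a), all states of $E$ claiming elements of $W_i$ lie in one component of $G_i(E)$. Each type in $E_i$ has a successor in $E_j$, so its states lie in that component. Thus $E$ is a deadlock.

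Conversely, let the rectangle $E$ be a deadlock, and put $W_i=W_i(E)$. By Lemma 4, each type in $E$ has a successor in $E$. This gives condition 2 for any $\Sigma\subset E$.

Join two elements of $W_i$ if a single type claims both, possibly at different states of $E$. This graph is connected, by Lemma 3(b) and the connectedness of $G_i(E)$. Choose two witnessing states for each edge of a spanning tree. For each element of $W_i$, choose a state that receives it and a state that wants it. This uses at most $4m$ states per agent and gives condition 1.

An infinite walk exists if and only if a walk of length $|\Theta_1|+|\Theta_2|$ does. Such a walk can be guessed one step at a time with a counter of polynomial length. So the problem is in PSPACE.

**Encoding.** A ranking of $2p$ houses arranged in fixed pairs encodes a string in $\{0,1\}^p$ through the order within each pair. For each string we use one standard ranking, recognizable in polynomial time.

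It suffices to prove hardness for the smallest $n$ in each part. Further agents can be given fixed extra houses, with the rule ignoring how anyone ranks those houses. This preserves strategyproofness and does not affect whether the rule is OSP.

**Hardness for two agents.** Split the houses into disjoint sets $X^1,X^2$. Each $X^i$ consists of $y_i$, $x_i$, and $2p$ encoding houses. We will specify sets $\Lambda_i$ of types. Agent $i$'s menu is $X^i$ if the other agent's type is in $\Lambda_j$, and $X^i\setminus\{y_i\}$ otherwise. Only $y_i$ can be contested. Let $s_i$ be a strict ranking with $y_i$ first and $x_i$ not second.

For (a), take a formula $\varphi$ in $p$ variables. Let $\theta_i^v$ rank $y_i$ first and $x_i$ second, and encode $v$. Put $\Lambda_i=\{\theta_i^v:\varphi(v)=1\}$. If $\varphi$ is unsatisfiable, the menus are constant and the rule is OSP. If $\varphi(v)=1$, then $\prod_i\{s_i,\theta_i^v\}$ is a deadlock, since every state claims the contested house $y_i$.

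For (b), let $\theta_i^v$ have top class $\{y_i,x_i\}$ and encode $v$. Let $\Lambda_i$ contain all these types. Given a polynomial-time relation $\to$ on strings, assign $y_i$ to $\theta_i^v$ when the other type is $\theta_j^w$ with $v\to w$. Assign it $x_i$ otherwise. Break all other ties by a fixed order.

In a rectangular deadlock both menus vary, so both sides contain types of the form $\theta_i^v$. By Lemma 4, each of these receives $y_i$ somewhere in the rectangle. Hence $\to$ has a cycle. Conversely, if $V$ is the set of strings on a cycle, then $\prod_i(\{s_i\}\cup\{\theta_i^v:v\in V\})$ is a deadlock. Each $\theta_i^v$ receives $y_i$ somewhere, and $s_i$ wants it at $(s_1,s_2)$.

Let the strings describe configurations of a deterministic polynomial-space machine, together with a step counter. Let $\to$ consist of the machine's transitions and an arc from each accepting configuration to the initial one. Transitions increase the counter, so a cycle exists exactly when the machine accepts. PSPACE is closed under complement, which proves (b).

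**Hardness for three agents.** Take an alternating polynomial-space machine and an input. Encode its configurations, with a step counter, as strings in $\{0,1\}^p$. We may assume that:

- the initial configuration $v_0$ has counter $0$;
- each nonhalting configuration has two successors, possibly equal, with counter one higher;
- accepting halting configurations have counter at least $2$;
- malformed strings and configurations with an exhausted counter halt and reject.

A configuration is *winning* if it halts and accepts, is existential with a winning successor, or is universal with both successors winning. The machine accepts if and only if $v_0$ is winning.

Say that an unordered pair, with repetition allowed, *supports* $v$ if one of the following holds:

- $v$ is universal, and the pair consists of its two successors;
- $v$ is existential, and the pair consists of one successor taken twice;
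- $v$ halts and accepts, and the pair consists of $v_0$ taken twice.

Take $|L|=2p$ and identify $\Lambda$ with $\{0,1\}^p$. Put $\tau(\ell)=i$ if the other two labels support $\ell_i$, and $\tau(\ell)=0$ if there is no such $i$.

At most one $i$ qualifies. Passing from a configuration to a member of a supporting pair either raises the counter by one or resets it from at least $2$ to $0$. So two configurations cannot each occur in a pair supporting the other. A circuit for $f^\tau$ can be built in polynomial time.

If $v_0$ is winning, taking every $V_i$ to be the set of winning configurations gives a closed triple.

Conversely, let $(V_i)_i$ be closed and put $V=\bigcup_iV_i$. Every member of $V$ is supported by a pair from $V$. By downward induction on the counter, every member is winning. A member with the largest counter must halt and accept, so $v_0\in V$.

By Proposition 2, the efficient strategyproof rule $f^\tau$ fails to be OSP exactly when the machine accepts. EXP is closed under complement, which proves (c). ∎
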